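\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cut}{cut}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\mathrm{dim}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{The complexity of approximating the net profit in competitive facility location with limited choice rule and gravity utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
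\maketitle

\begin{abstract}
We study the net profit (revenue minus fixed costs) in the competitive facility location problem with limited choice rule, for gravity utilities that decay at most like a fixed power of the distance. Suppose that there are $m$ customers and $n$ sites, that at most $p\le n$ sites may be opened, and that every customer is willing to consider at least $\gamma\le p$ facilities. On an arbitrary metric, we give a deterministic algorithm that obtains a $(1-\eps)$ fraction of the optimal net profit in time $2^{(p/\gamma)(\log(m+n)/\eps)^{O(1)}}$, up to a polynomial factor. For Huff's proportional rule, this is a quasi-polynomial time approximation scheme. Under the Exponential Time Hypothesis, the proportional rule has no polynomial time approximation scheme, and the exponent $p/\gamma$ is essentially optimal when $p=n$ and $\gamma=\Theta(n^c)$ with $0\le c<1$. On metrics of fixed doubling dimension, the running time is quasi-polynomial for all sizes of the consideration sets. The algorithm also yields linear programming relaxations of the corresponding sizes with integrality gap at most $1/(1-\eps)$. In contrast, relaxations that convexify each customer separately can overestimate the net profit by a factor linear in $n$.
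\end{abstract}

\section{Introduction}

A company entering a market must decide where to open facilities, knowing that customers will divide their spending between its facilities and those of the incumbents. This is the competitive facility location problem. In the classical model of \citet{Huff}, the utility of a facility is its attractiveness divided by a power of its distance, and a customer visits all open facilities in proportion to their utilities.

The \emph{limited choice rule} of \citet{LinTian} lets a customer look only at the best few facilities of the company. Let $u_{ij}$ be the utility of site $j\in[n]$ to customer $i\in[m]$, let $u_{i0}>0$ be the utility of the outside option, and let $\gamma_i\ge1$ bound the size of the consideration set. If the sites in $S$ are opened, the company captures the share
\[
\Phi_i(S)=\max\left\{\frac{\sum_{j\in S'}u_{ij}}{\sum_{j\in S'}u_{ij}+u_{i0}} : S'\subseteq S,\ |S'|\le\gamma_i\right\}
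\]
of customer $i$. The cases $\gamma_i=1$ and $\gamma_i\ge n$ are the partially binary rule and the proportional rule. Given buying powers $b_i\ge0$, fixed costs $f_j\ge0$, and $p\in[n]$, the \emph{competitive facility location problem with limited choice rule} is
\begin{equation}\label{prob}\tag{CFLPLCR}
\OPT=\max\{P(S): S\subseteq[n],\ |S|\le p\},\qquad P(S)=\sum_{i\in[m]}b_i\Phi_i(S)-\sum_{j\in S}f_j .
\end{equation}
The case $p=n$ is the problem studied by \citet{LinTian} and \citet{Chen}.

This paper asks how much time is needed to secure almost all of the optimal net profit, and how the answer depends on the $\gamma_i$. The difficulty is that the net profit can be an arbitrarily small fraction of the revenue. An algorithm or a relaxation that is accurate for the revenue may therefore say nothing about the net profit.

\subsection{Literature review}

Most work on the problem concerns exact methods. For the proportional rule, see \citet{BenatiHansen} and \citet{LjubicMoreno}. For the limited choice rule, \citet{LinTian} used generalized Benders cuts. \citet{Chen} proved that $\Phi_i$ is submodular, described the convex hull of its hypograph for $\gamma_i=1$, and obtained a much faster branch-and-cut algorithm from lifted submodular inequalities. Related sets are studied by \citet{Li}. The cuts of \citet{LinTian} and \citet{Chen} each involve a single customer, and they come with no worst-case guarantee on the net profit.

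Without fixed costs, the greedy algorithm achieves the ratio $1-1/e$; see \citet{Dam}. With fixed costs, general submodular methods compare the solution with $(1-1/e)$ times the revenue of an optimal solution minus its full cost \citep{SVW}, and this is best possible for value oracles \citep{BodekFeldman}. That benchmark is negative when margins are thin. The guarantees of \citet{CFN} and \citet{AgeevSviridenko} for uncapacitated facility location apply to a shifted objective. The unshifted profit has no constant-factor approximation in general unless $\mathrm{P}=\mathrm{NP}$ \citep{Feige}.

In low dimensions, approximation schemes are known for cost minimization \citep{Friggstad} and for maximizing the service from the nearest facility without fixed costs \citep{Backurs}. We know of no published multiplicative approximation scheme for the net profit under the proportional rule with gravity utilities, even in the plane.

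\subsection{Contributions}

Our results concern gravity utilities, whose decay is bounded by a fixed power of the distance (Section~\ref{sec:gravity}). Attractiveness values, outside options, buying powers, and fixed costs are arbitrary. Put $N=m+n$ and $\gamma=\min\{p,\gamma_1,\dots,\gamma_m\}$.
\begin{itemize}
\item On an \emph{arbitrary metric}, we find a solution with net profit at least $(1-\eps)\OPT$ in deterministic time $2^{(p/\gamma)(\log N/\eps)^{O(1)}}$. This is quasi-polynomial for the proportional rule. On metrics of fixed doubling dimension, such as the plane, the time is quasi-polynomial for all values of the $\gamma_i$ (Theorem~\ref{thm:main}).
\item Under the Exponential Time Hypothesis (ETH), the bound for arbitrary metrics is essentially tight (Theorem~\ref{thm:hard}). For $p=n$ and $\gamma=\Theta(n^c)$ with $0\le c<1$, the exponent $n/\gamma$ cannot be replaced by $(n/\gamma)^{1-\delta}$. For the proportional rule, there is no polynomial time approximation scheme.
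\item We construct linear programming (LP) relaxations, of size bounded by these running times, whose value is at most $\OPT/(1-\eps)$ (Corollary~\ref{cor:lp}). All single-customer inequalities together can leave a gap of $(1/2-o(1))n$ (Proposition~\ref{prop:gap}).
\end{itemize}
Thus, in the worst case over metrics, large consideration sets make near-optimal solutions easier to find. The results are theoretical, and the algorithm is far too slow for practical use.

The proof avoids rounding the revenue. Each customer orders the facilities in its own way, and the net profit is written exactly as a sum of marginal gains. The orders are chosen so that all gains of one facility can be bounded from a few sparse vectors. These vectors overestimate the competition within a slightly thinned optimal solution, which makes the bounds valid. They also underestimate the competition within the optimal solution itself, which makes the bounds strong.

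Several ingredients are borrowed. The decomposition uses region growing \citep{Awerbuch,LeightonRao} and shifting \citep{HochbaumMaass}. It is motivated by Ramsey partitions \citep{MendelNaor} and resembles a hierarchical matrix \citep{Hackbusch}. Enumerating samples is standard for dense problems \citep{AKK}, and \citet{Fotakis} proved a similar trade-off between density and time for the maximum cut problem. Sampling inversely to rank appears in \citet{Cohen}. Discarding items to make room for a compact overestimate is used by \citet{Bansal} for unsplittable flow.

\subsection{Organization and Notations}

Section~\ref{sec:prob} states the assumptions and shows the weakness of single-customer relaxations. Section~\ref{sec:dec} decomposes the utility matrix. Section~\ref{sec:alg} develops the approximation scheme and the LP relaxation. Section~\ref{sec:hard} gives the lower bounds, and Section~\ref{sec:concl} concludes.

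We write $[n]=\{1,\dots,n\}$, $(a)^+=\max\{a,0\}$, and $q(S)=\sum_{j\in S}q_j$. The characteristic vector of $S$ is $x^S$, and $\one[\cdot]$ is an indicator. Running times are stated up to a factor polynomial in the encoding length. ETH asserts that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

\section{Problem formulation}\label{sec:prob}

In this section, we specify the utilities and recall a formula for the marginal gains. We then explain why the customers cannot be treated separately.

\subsection{Gravity utilities and marginal gains}\label{sec:gravity}

Let $V$ be the disjoint union of the customers and the sites, and let $d$ be a metric on $V$, where zero distances are allowed. We assume that
\begin{equation}\label{eq:gravity}
u_{ij}=\xi_{ij}A_j\,\varphi(d_{ij}),\qquad A_j>0,\quad 1/\kappa\le\xi_{ij}\le1 .
\end{equation}
Here $\varphi$ is positive, finite, and nonincreasing on the customer--site distances, and $d^\beta\varphi(d)$ is nondecreasing. The positive integers $\beta$ and $\kappa$ are fixed. Examples are $d^{-\beta'}$ and $(1+d)^{-\beta'}$ with $0\le\beta'\le\beta$. The factors $\xi_{ij}$ allow bounded individual preferences, and $\kappa=1$ is the usual gravity model. The distances and all numbers in \eqref{eq:gravity} are given as rationals. We treat two cases in parallel.
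\begin{itemize}
\item[(G)] The metric is arbitrary.
\item[(D)] We have $\kappa=1$, and the metric has fixed doubling dimension $\dd$: every subset of $V$ can be covered by $2^{\dd}$ sets of at most half its diameter.
\end{itemize}
The test instances of \citet{Chen} belong to case (D) with $\beta=2$.

Replacing $\gamma_i$ by $\min\{\gamma_i,p\}$ changes no feasible value, so we assume that $\gamma_i\le p$. Let $z_i(S)$ be the sum of the $\gamma_i$ largest utilities $u_{ij}$, $j\in S$, and let $t_i(S)$ be the $\gamma_i$-th largest one. Missing entries count as zero. Then $\gamma_it_i(S)\le z_i(S)$, and
\begin{equation}\label{eq:top}
z_i(S)\le\gamma_is+\sum_{\ell\in S}(u_{i\ell}-s)^+\quad\text{for all }s\ge0,\text{ with equality for }s=t_i(S).
\end{equation}
Put $g_i(z)=z/(z+u_{i0})$ and $G_i(z,\Delta)=g_i(z+\Delta)-g_i(z)$. Then $\Phi_i(S)=g_i(z_i(S))$, and $G_i$ is nonincreasing in $z$ and nondecreasing in $\Delta$. Adding $j\notin S$ raises $z_i(S)$ by $(u_{ij}-t_i(S))^+$, so
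\begin{equation}\label{eq:rho}
\rho_{ij}(S):=\Phi_i(S\cup\{j\})-\Phi_i(S)=G_i\bigl(z_i(S),(u_{ij}-t_i(S))^+\bigr).
\end{equation}
Since $z_i$ and $t_i$ are nondecreasing in $S$, the function $\Phi_i$ is submodular. This formula and this conclusion are due to \citet[Section 3.1]{Chen}.

\subsection{Weakness of the single-customer relaxations}

The following instances are used here and in Section~\ref{sec:hard}.

\begin{example}\label{ex}
Let $H$ be a graph on $[n]$, $n\ge2$, with maximum degree at most $\gamma\le n$, and let $\psi\in[-n,n]^n$. Put $U=n^5$. For each vertex, create a customer and a site at distance $1/U$. Points of different vertices are at distance $1$ if the vertices are adjacent, and at distance $2$ otherwise. This is a metric. Set
\[
u_{ij}=d_{ij}^{-2},\quad u_{i0}=b_i=U,\quad \gamma_i=\gamma,\quad f_j=U-1-\psi_j,\quad p=n .
\]
If $i\in S$, then $U^2\le z_i(S)\le U^2+n$, so $b_i\Phi_i(S)=U-U^2/(z_i(S)+U)$ is within $2/U$ of $U-1$. If $i\notin S$, then $b_i\Phi_i(S)$ is within $n^2/U$ of
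\[
z_i(S)=\tfrac14\min\{\gamma,|S|\}+\tfrac34\,|\{j\in S: ij\text{ is an edge of }H\}| .
\]
Writing $\cut_H(S)$ for the number of edges leaving $S$, we obtain
\begin{equation}\label{eq:ex}
\Bigl|P(S)-\Bigl(\psi(S)+\tfrac14(n-|S|)\min\{\gamma,|S|\}+\tfrac34\cut_H(S)\Bigr)\Bigr|\le n^{-2}.
\end{equation}
\end{example}

Let $\X_i=\{(w_i,x^S): w_i\le\Phi_i(S),\ S\subseteq[n]\}$. The Benders cuts of \citet{LinTian} and the submodular and lifted submodular inequalities of \citet{Chen} are all valid for $\conv(\X_i)$. Their LP bounds are therefore at least
\begin{equation}\label{eq:single}
\max\{b^\top w-f^\top x : (w_i,x)\in\conv(\X_i),\ i\in[m]\}.
\end{equation}

\begin{proposition}\label{prop:gap}
There are instances with $u_{ij}=d_{ij}^{-2}$ and the proportional rule for which the value of \eqref{eq:single} is at least $(1/2-o(1))\,n\cdot\OPT$, where $\OPT>0$.
\end{proposition}
\begin{proof}
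In Example~\ref{ex}, let $H$ have no edges, and take $\gamma=n$ and $\psi_j=(2-n)/4$. By \eqref{eq:ex}, $P(S)$ is within $n^{-2}$ of $|S|(2-|S|)/4$, so $\OPT=1/4+o(1)$. For every $i$, the point $x=(1/2,\dots,1/2)$ is the midpoint of $x^{\{i\}}$ and $x^{[n]\setminus\{i\}}$. At this point, \eqref{eq:single} therefore allows $b_iw_i\ge(U-1)/2+(n-1)/8-n^{-3}$. Since $f_j/2=(U-1)/2+(n-2)/8$, the value of \eqref{eq:single} is at least $n/8-n^{-2}$.
\end{proof}

\section{A decomposition of the utility matrix}\label{sec:dec}

In this section, we show that after a few sites are discarded, the utility matrix splits recursively into blocks that are close to rank one. Fix a rational $\eps\in(0,1/5)$, and set
\begin{gather*}
h=\lceil\log_{8/7}N\rceil,\qquad k=\lceil h/\eps\rceil,\qquad \Gamma=12k(h+1),\\
L=\max\{h+1,\lceil\ln(10N^6/\eps)\rceil\},\qquad \eta=\eps^2/(12L).
\end{gather*}

\subsection{Balanced separators in an arbitrary metric}

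\begin{lemma}\label{lem:sep}
Given $W\subseteq V$ with $|W|\ge2$, one can compute in polynomial time sets $C_1,\dots,C_k\subseteq W$ and pairwise disjoint sets $E_1,\dots,E_k\subseteq W$ such that, for each $\sigma\in[k]$,
\begin{itemize}
\item[(i)] $|W|/8\le|C_\sigma|\le|W|/2$;
\item[(ii)] $\diam(C_\sigma)\le\Gamma\, d(x,y)$ whenever $x\in C_\sigma$, $y\in W\setminus C_\sigma$, and $\{x,y\}\not\subseteq E_\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B(x,r)$ denote the closed ball in $W$. Choose the smallest $r$ such that $|B(v,r)|\ge|W|/4$ for some $v\in W$. If $r=0$, let each $C_\sigma$ consist of $\lceil|W|/4\rceil$ points of this ball, and let $E_\sigma=\varnothing$.

Suppose that $r>0$, and put $\delta=r/(h+1)$. Starting with $X=W$, repeat the following step until $X$ is empty. Pick $x\in X$ and the smallest integer $t\ge0$ with
\[
|B(x,(t+1)\delta)\cap X|\le\tfrac87\,|B(x,t\delta)\cap X| .
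\]
Call $B(x,t\delta)\cap X$ a \emph{core}, and remove $B(x,(t+1)\delta)$ from $X$. Minimality gives $(8/7)^t\le N$, so $t\delta\le h\delta<r$. Hence each core has fewer than $|W|/4$ points. Distinct cores are more than $\delta$ apart, and together the cores contain at least $7|W|/8$ points.

The cores meeting $B(v,r)$ thus contain at least $|W|/8$ points. Some of them have a union $C_0$ with $|W|/8\le|C_0|<3|W|/8$. The cores outside $C_0$ contain more than $|W|/2$ points, all at distance more than $\delta$ from $C_0$. Define
\[
C_\sigma=\Bigl\{x\in W: d(x,C_0)\le\frac{\sigma\delta}{k}\Bigr\},\qquad
E_\sigma=\Bigl\{x\in W: \Bigl|d(x,C_0)-\frac{\sigma\delta}{k}\Bigr|<\frac{\delta}{2k}\Bigr\}.
\]
The sets $E_\sigma$ are disjoint, and (i) holds. Every point of $C_\sigma$ is within $r+(2h+1)\delta\le3r$ of $v$, so $\diam(C_\sigma)\le6r$. For $x$ and $y$ as in (ii), we have $d(x,y)\ge d(y,C_0)-d(x,C_0)\ge\delta/(2k)=6r/\Gamma$.
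\end{proof}

\subsection{Construction of the decomposition}

Consider a binary tree whose root is $V$, whose leaves are singletons, and in which every internal node is partitioned by its two children. A customer--site pair is \emph{split} at the smallest node that contains both of its members.

\begin{definition}
A $(\Lambda,D)$-decomposition consists of such a tree of height at most $h$, a set $J\subseteq[n]$ of retained sites, and the following data. For each internal node $W$, the pairs in $[m]\times J$ that are split at $W$ are partitioned into at most $\Lambda$ nonempty rectangles $\CR=I_\CR\times J_\CR$. We write $W_\CR=W$. Each rectangle has positive numbers $r_i^\CR$ and $a_j^\CR$ with
\[
u_{ij}\le v_{ij}:=r_i^\CR a_j^\CR\le Du_{ij}\qquad\text{for all }(i,j)\in\CR .
\]
\end{definition}

\begin{proposition}\label{prop:dec}
One can compute a list of $k^h$ $(\Lambda,D)$-decompositions, each in polynomial time, such that every site is retained in at least a $(1-\eps)$ fraction of them. Here
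\[
(\Lambda,D)=\bigl(2,\ \kappa(1+\Gamma)^\beta\bigr)\ \text{ in case (G)},\qquad
(\Lambda,D)=\bigl(2(8\beta\Gamma/\eta)^{\dd},\ 1+\eta\bigr)\ \text{ in case (D)}.
\]
\end{proposition}
\begin{proof}
For each $(\sigma_0,\dots,\sigma_{h-1})\in[k]^h$, build a tree from the root as follows. At a node $W$ of depth $\ell$ with $|W|\ge2$, apply Lemma~\ref{lem:sep}. Create the children $C=C_{\sigma_\ell}$ and $W\setminus C$, and mark the sites in $E_{\sigma_\ell}$. Each child has at most $7|W|/8$ points, so the height is at most $h$.

Let $J$ be the set of sites that are never marked. The node of depth $\ell$ containing a given site depends only on $\sigma_0,\dots,\sigma_{\ell-1}$, and at most one value of $\sigma_\ell$ marks the site there. Hence the site is marked for at most a fraction $h/k\le\eps$ of the sequences.

Next, partition $C$ into pieces of diameter at most $\lambda\diam(C)/\Gamma$. In case (G), take $\lambda=\Gamma$ and a single piece. In case (D), take $\lambda=\eta/(2\beta)$, and assign each point to a nearest point of a greedy net of radius $\lambda\diam(C)/(2\Gamma)$. The doubling property bounds the number of pieces by $(4\Gamma/\lambda)^{\dd}$. By Lemma~\ref{lem:sep}(ii), every piece $C'$ satisfies $\diam(C')\le\lambda d_{ij}$ for all pairs $(i,j)\in[m]\times J$ split at $W$.

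Each piece $C'$ gives two rectangles, of which we keep the nonempty ones. The first pairs the customers in $C'$ with the retained sites in $W\setminus C$, and has
\[
r_i^\CR=1,\qquad a_j^\CR=A_j\,\varphi\bigl(\min\nolimits_{i'\in I_\CR}d_{i'j}\bigr).
\]
The second pairs the customers in $W\setminus C$ with the retained sites in $C'$, and has
\[
r_i^\CR=\varphi\bigl(\min\nolimits_{j'\in J_\CR}d_{ij'}\bigr),\qquad a_j^\CR=A_j .
\]
In both, the argument $d'$ of $\varphi$ satisfies $d'\le d_{ij}\le d'+\diam(C')\le(1+\lambda)d'$. Hence $u_{ij}\le v_{ij}\le\kappa(1+\lambda)^\beta u_{ij}$. In case (D), this factor is at most $e^{\eta/2}\le1+\eta$.
\end{proof}

\section{An approximation scheme based on sparse certificates}\label{sec:alg}

In this section, we first distribute the net profit among the open facilities. We then define certificates that bound these shares from below, and show that the best certificate is nearly optimal. Finally, we compute it by dynamic programming.

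\subsection{Profit shares}

Suppose that each customer $i$ has a linear order on the sites under consideration, and let $\Pi_{ij}$ be the set of predecessors of $j$ in that order. Telescoping each $\Phi_i$ in its own order gives
\begin{equation}\label{eq:shares}
P(S)=\sum_{j\in S}\pi_j(S),\qquad\text{where }\ \pi_j(S)=\sum_{i\in[m]}b_i\,\rho_{ij}(S\cap\Pi_{ij})-f_j .
\end{equation}

\begin{lemma}\label{lem:shares}
Suppose that $P(O)\ge P(O\setminus\{j\})$ for all $j\in O$. Let $\tau_i$ be the $(\gamma_i+1)$-th largest utility of customer $i$ in $O$, or $0$ if $|O|\le\gamma_i$. Then
\begin{itemize}
\item[(i)] $\pi_j(O)\ge0$ for all $j\in O$, and $P(S)\ge\sum_{j\in S}\pi_j(O)$ for all $S\subseteq O$;
\item[(ii)] $\sum_{i\in[m]}b_i\,g_i(\gamma_i\tau_i)\le P(O)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j\in S\subseteq O$, submodularity gives $\pi_j(S)\ge\pi_j(O)\ge P(O)-P(O\setminus\{j\})\ge0$. This proves (i).

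For (ii), removing $j$ from $O$ lowers $z=z_i(O)$ by $(u_{ij}-\tau_i)^+$, and these amounts sum to $z-\gamma_i\tau_i$. The function $e\mapsto g_i(z)-g_i(z-e)$ is convex and vanishes at $0$, so it is superadditive. Therefore
\[
\Phi_i(O)-\sum_{j\in O}\bigl(\Phi_i(O)-\Phi_i(O\setminus\{j\})\bigr)\ge g_i(\gamma_i\tau_i).
\]
Multiply by $b_i$ and sum over $i$. The left-hand side becomes $P(O)-\sum_{j\in O}(P(O)-P(O\setminus\{j\}))$, because the fixed costs cancel. This is at most $P(O)$.
\end{proof}

\subsection{Certificates and their validity}

Fix a decomposition from Proposition~\ref{prop:dec}. Customer $i$ orders the sites $j\in J$ first by increasing depth of the node at which $(i,j)$ is split, then by nonincreasing $v_{ij}$, and then by index. Each set $J_\CR$ is ordered by nonincreasing $a_j^\CR$, and then by index. These orders have two properties.
\begin{itemize}
\item[(O1)] The sets $J_\CR$ with $i\in I_\CR$ partition $J$, and $\Pi_{ij}$ meets each of them in a prefix.
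\item[(O2)] If $i\in I_\CR$ and $\Pi_{ij}$ meets $J_\CR$, then $j\in W_\CR$.
\end{itemize}
Property (O1) holds because $v_{i\ell}=r_i^\CR a_\ell^\CR$ on $J_\CR$. For (O2), the node $W_\CR$ contains $i$ and is no deeper than the node at which $(i,j)$ is split.

For $i\in[m]$, $j\in J$, and $s\in\Theta_i$, we define two \emph{test vectors} $q^{ijs},\bar q^{ijs}\in\R^J_+$. Both vanish outside $\Pi_{ij}$. The sets $\Theta_i$ and the entries for $\ell\in\Pi_{ij}$ are as follows, where $\lambda_i=\eta\gamma_i/p\le1$.
\[
\begin{array}{c|c|c|c}
 & \Theta_i & q^{ijs}_\ell & \bar q^{ijs}_\ell\\[2pt]\hline
\text{(G)} & \{0\}\cup\{u_{i\ell}:\ell\in J\} & \one[u_{i\ell}>s]+\lambda_i & (u_{i\ell}-s)^++\lambda_is\\[2pt]
\text{(D)} & \{0\}\cup\{(1+\eta)u_{i\ell}:\ell\in J\} & \one[v_{i\ell}>s] & (u_{i\ell}-s)^++\eta s\,\one[v_{i\ell}>s]
\end{array}
\]
Let $Q_\CR$ consist of the restrictions to $J_\CR$ of all test vectors of the customers in $I_\CR$. A nonnegative vector $q$ on an ordered set is \emph{$K$-decreasing} if $q_\ell\le Kq_{\ell'}$ whenever $\ell'$ precedes $\ell$.

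\begin{lemma}\label{lem:K}
Every vector in $Q_\CR$ is $K$-decreasing, where $K=2Dp/(\eta\gamma)$ in case (G) and $K=2/\eta$ in case (D).
\end{lemma}
\begin{proof}
Let $\ell'$ precede $\ell$ in $J_\CR$, and suppose that the entry at $\ell$ is positive. By (O1), both sites lie in $\Pi_{ij}$. Moreover, $u_{i\ell}\le v_{i\ell}\le v_{i\ell'}\le Du_{i\ell'}$. For $0<\lambda\le1$, we have
\[
\lambda\max\{u,s\}\le(u-s)^++\lambda s\le\max\{u,s\}.
\]
In case (G), the ratio of the entry at $\ell$ to the entry at $\ell'$ is thus at most $2/\lambda_i$ for $q^{ijs}$, and at most $D/\lambda_i$ for $\bar q^{ijs}$. In case (D), positivity implies $v_{i\ell'}\ge v_{i\ell}>s$. The ratio is then $1$ for $q^{ijs}$, and at most $D/\eta$ for $\bar q^{ijs}$.
\end{proof}

Put $\theta=\eps/L$ and $M=\lceil96KL/\theta^2\rceil$. A vector is \emph{sparse} if its entries lie in $\{0,\dots,n\}$ and at most $2M(1+\ln n)$ of them are nonzero.

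\begin{definition}\label{def:cert}
A certificate consists of a set $S\subseteq J$ with $|S|\le p$ and, for each rectangle $\CR$ and each node $Y\subseteq W_\CR$, a sparse vector $y^{\CR,Y}\in\R^{J_\CR}$ supported on $J_\CR\cap Y$. We require that
\begin{itemize}
\item[(C1)] $y^{\CR,\{j\}}_j\ge1$ for all $j\in S\cap J_\CR$;
\item[(C2)] $q^\top y^{\CR,Y}\ge q^\top(y^{\CR,Y'}+y^{\CR,Y''})$ for all $q\in Q_\CR$, whenever $Y$ has children $Y'$ and $Y''$.
\end{itemize}
\end{definition}

For a test vector $q$ of customer $i$, a certificate provides the estimate
\[
\langle q\rangle=\sum_{\CR:\,i\in I_\CR}\ \sum_{\ell\in J_\CR}q_\ell\,y_\ell^{\CR,W_\CR}.
\]
Define the \emph{certified gain}
\begin{equation}\label{eq:hat}
\hat\rho_{ij}=\max\Bigl\{G_i\bigl(\gamma_is+\langle\bar q^{ijs}\rangle,\ (u_{ij}-s)^+\bigr) : s\in\Theta_i,\ \langle q^{ijs}\rangle<\gamma_i\Bigr\},
\end{equation}
where an empty maximum is $0$. The \emph{value} of the certificate is $\sum_{j\in S}(\sum_ib_i\hat\rho_{ij}-f_j)$.

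\begin{proposition}\label{prop:valid}
The value of a certificate is at most the net profit $P(S)$ of its set $S$.
\end{proposition}
\begin{proof}
By (C1), (C2), and induction from the leaves, $q^\top y^{\CR,Y}\ge q(S\cap J_\CR\cap Y)$ for all $q\in Q_\CR$. By (O1), $\langle q\rangle\ge q(S)$ for every test vector $q$.

Let $s$ be feasible in \eqref{eq:hat}. Since $q^{ijs}_\ell\ge\one[u_{i\ell}>s]$ on $\Pi_{ij}$, fewer than $\gamma_i$ sites of $S\cap\Pi_{ij}$ have utility above $s$. Thus $t_i(S\cap\Pi_{ij})\le s$. By \eqref{eq:top}, we also have $z_i(S\cap\Pi_{ij})\le\gamma_is+\langle\bar q^{ijs}\rangle$. Now \eqref{eq:rho} gives $\hat\rho_{ij}\le\rho_{ij}(S\cap\Pi_{ij})$, and \eqref{eq:shares} completes the proof.
\end{proof}

\subsection{Strength of the certificates}

The next lemma places a sparse vector between two nested random subsets, with no additive error. Its proof is in Appendix~\ref{app:sandwich}.

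\begin{lemma}\label{lem:sandwich}
Let $T=\{1,\dots,n'\}$ with $0\le n'\le n$. Let $\omega_\ell$, $\ell\in T$, be independent and uniform on $[0,1]$, and put $T_\alpha=\{\ell\in T:\omega_\ell\le\alpha\}$. Fix $\alpha\in[0,1-\theta]$. Independently for each $\ell\in T_{\alpha+\theta/2}$, set $y_\ell=\lceil\ell/M\rceil$ with probability $1/\lceil\ell/M\rceil$. Set all other entries of $y$ to $0$. Then $y$ is sparse with probability at least $1-2e^{-L}$. Moreover, each fixed $K$-decreasing vector $q$ satisfies
\begin{equation}\label{eq:sandwich}
q(T_\alpha)\le q^\top y\le q(T_{\alpha+\theta})
\end{equation}
with probability at least $1-6e^{-L}$.
\end{lemma}

We must also pay for the terms involving $\eta$ in the test vectors. The following lemma bounds their effect by the quantity in Lemma~\ref{lem:shares}(ii). Its proof is in Appendix~\ref{app:loss}.

\begin{lemma}\label{lem:loss}
Fix a customer $i$ and a set $O\subseteq J$, and define $\tau_i$ as in Lemma~\ref{lem:shares}. For $j\in O$, put $z_{ij}=z_i(O\cap\Pi_{ij})$, $t_{ij}=t_i(O\cap\Pi_{ij})$, and $\Delta_{ij}=(u_{ij}-t_{ij})^+$. Let $\Delta'_{ij}=\Delta_{ij}$ in case (G), and $\Delta'_{ij}=(\Delta_{ij}-\eta t_{ij})^+$ in case (D). Then the numbers
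\[
e_{ij}=G_i(z_{ij},\Delta_{ij})-G_i(z_{ij}+3\eta\gamma_it_{ij},\Delta'_{ij})
\]
are nonnegative, and $\sum_{j\in O}e_{ij}\le(2h+3)\eta\,g_i(\gamma_i\tau_i)$.
\end{lemma}

\begin{theorem}\label{thm:strong}
Some decomposition in Proposition~\ref{prop:dec} has a certificate of value at least $(1-5\eps)\OPT$.
\end{theorem}
\begin{proof}
Let $O^*$ be an optimal solution. By Lemma~\ref{lem:shares}(i) with any fixed orders, the average of $P(O^*\cap J)$ over the decompositions is at least $(1-\eps)\OPT$. Fix a decomposition that attains this bound, and let $O$ maximize $P$ over the subsets of $J$ with at most $p$ sites. Then $P(O)\ge(1-\eps)\OPT$, and Lemma~\ref{lem:shares} applies to $O$. From now on, we use the orders of this decomposition and the notation of Lemma~\ref{lem:loss}.

\emph{The random construction.} Draw independent uniform numbers $\omega_j\in[0,1]$ for $j\in O$. Put $O_\alpha=\{j\in O:\omega_j\le\alpha\}$ and $S=O_{1-2\eps}$. For a node $Y$ of depth $\ell$, let
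\[
\alpha_Y=1-\eps-(\ell+1)\theta\ \ge\ 1-2\eps .
\]
Obtain $y^{\CR,Y}$ from Lemma~\ref{lem:sandwich}, applied to the ordered set $O\cap J_\CR\cap Y$ with these $\omega_j$ and with $\alpha=\alpha_Y$.

For $i\in[m]$ and $j\in O$, let $B_{ij}=\{\ell\in O\cap\Pi_{ij}:u_{i\ell}>t_{ij}\}$, so that $|B_{ij}|\le\gamma_i-1$. Call an outcome \emph{good} if all vectors $y^{\CR,Y}$ are sparse, they satisfy \eqref{eq:sandwich} for all $q\in Q_\CR$, and
\begin{equation}\label{eq:thin}
|B_{ij}\cap O_{1-\eps}|+\eta\gamma_i<\gamma_i\qquad\text{for all }i\in[m],\ j\in O .
\end{equation}
If $\eta\gamma_i<1$, the inequality in \eqref{eq:thin} always holds. Otherwise, the Chernoff bound \eqref{eq:chernoff} gives $|B_{ij}\cap O_{1-\eps}|\le(1-\eps/2)\gamma_i$ except with probability $2e^{-\eps^2\gamma_i/12}\le2e^{-L}$. This suffices because $\eta<\eps/2$.

There are at most $2Nmn\le N^3$ pairs $(\CR,Y)$, and $|Q_\CR|\le2mn(n+1)\le N^3$. By Lemmas~\ref{lem:K} and \ref{lem:sandwich}, an outcome fails to be good with probability at most $10N^6e^{-L}\le\eps$. The random variable $\sum_{j\in S}\pi_j(O)$ lies in $[0,P(O)]$ and has mean $(1-2\eps)P(O)$. We can therefore fix a good outcome with
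\begin{equation}\label{eq:goodshare}
\sum_{j\in S}\pi_j(O)\ge(1-3\eps)P(O).
\end{equation}

\emph{The outcome is a certificate.} If $j\in S\cap J_\CR$, then $\omega_j\le\alpha_{\{j\}}$, so $y_j^{\CR,\{j\}}=1$. This is (C1). The children of $Y$ satisfy $\alpha_{Y'}+\theta=\alpha_{Y''}+\theta=\alpha_Y$. Hence \eqref{eq:sandwich} gives
\[
q^\top(y^{\CR,Y'}+y^{\CR,Y''})\le q(O_{\alpha_Y}\cap J_\CR\cap Y)\le q^\top y^{\CR,Y},
\]
which is (C2). The upper bound in \eqref{eq:sandwich} also gives $\langle q\rangle\le q(O_{1-\eps})\le q(O)$ for every test vector $q$.

\emph{The value.} Fix $i\in[m]$ and $j\in S$. In case (G), take $s=t_{ij}$. Since $\lambda_i|O|\le\eta\gamma_i$, inequality \eqref{eq:thin} gives $\langle q^{ijs}\rangle<\gamma_i$, and the equality case of \eqref{eq:top} gives
\[
\gamma_is+\langle\bar q^{ijs}\rangle\le z_{ij}+\eta\gamma_it_{ij}.
\]
In case (D), take $s=(1+\eta)t_{ij}$. Then $v_{i\ell}>s$ implies $u_{i\ell}>t_{ij}$. Hence $\langle q^{ijs}\rangle\le|B_{ij}|<\gamma_i$, and
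\[
\gamma_is+\langle\bar q^{ijs}\rangle\le\gamma_is+\sum_{\ell\in O\cap\Pi_{ij}}(u_{i\ell}-t_{ij})^++\eta\gamma_is\le z_{ij}+3\eta\gamma_it_{ij}.
\]
In both cases $(u_{ij}-s)^+=\Delta'_{ij}$, so $\hat\rho_{ij}\ge\rho_{ij}(O\cap\Pi_{ij})-e_{ij}$. By Lemma~\ref{lem:loss}, the value of the certificate is at least
\[
\sum_{j\in S}\pi_j(O)-(2h+3)\eta\sum_{i\in[m]}b_i\,g_i(\gamma_i\tau_i).
\]
Since $(2h+3)\eta\le\eps$, inequality \eqref{eq:goodshare} and Lemma~\ref{lem:shares}(ii) bound this from below by $(1-4\eps)P(O)\ge(1-5\eps)\OPT$.
\end{proof}

\subsection{An algorithm for the computation of a best certificate}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider \eqref{prob} with utilities \eqref{eq:gravity}, where $\beta$ and $\kappa$ are fixed. Given $\eps\in(0,1)$, a deterministic algorithm finds a feasible set $S$ with $P(S)\ge(1-\eps)\OPT$. Up to a factor polynomial in the encoding length, its running time is
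\[
\exp O\!\left(\frac p\gamma\cdot\frac{\log^{2\beta+8}(N/\eps)}{\eps^{\beta+4}}\right)
\]
on an arbitrary metric. If $\kappa=1$ and the metric has fixed doubling dimension $\dd$, then for arbitrary $\gamma_1,\dots,\gamma_m$ the running time is
\[
\exp O\!\left(\frac{\log^{3\,\dd+8}(N/\eps)}{\eps^{3\,\dd+4}}\right).
\]
\end{theorem}
\begin{proof}
Replace $\eps$ by $\eps/5$. By Proposition~\ref{prop:valid} and Theorem~\ref{thm:strong}, it suffices to find a certificate of maximum value for each decomposition.

The \emph{label} of a node $Y$ consists of the count $|S\cap Y|$ and the at most $\Lambda h$ vectors $y^{\CR,Y}$. A labeling describes a certificate exactly when the following local conditions hold.
\begin{itemize}
\item The count at the root is at most $p$.
\item At each internal node, the count is the sum of the counts of the children, and (C2) holds.
\item At each leaf, the count is $0$, or it is $1$ and the leaf is a retained site satisfying (C1).
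\end{itemize}
By (O2), the contribution $\sum_ib_i\hat\rho_{ij}-f_j$ of a site $j$ depends only on the labels on the path from the root to $\{j\}$.

Given the labels on the path from the root to $Y$, we compute the largest total contribution of $S\cap Y$ recursively. At a leaf, return $-\infty$ if the label is not allowed, $0$ if the count is $0$, and the contribution of the site otherwise. At an internal node, try all compatible pairs of labels for the children, solve the two children independently, and return the best sum. Finally, try all allowed labels of the root.

A node has $\exp O(\Lambda hM\log^2N)$ possible labels, and the recursion has depth at most $h$. Since $M=O(KL^3/\eps^2)$, the number of recursive calls is $\exp O(\Lambda KL^7/\eps^2)$. This also absorbs the $k^h$ decompositions. Now $L=O(\log(N/\eps))$, $\Gamma=O(L^2/\eps)$, and $1/\eta=O(L/\eps^2)$. Thus $\Lambda K=O((p/\gamma)L^{2\beta+1}/\eps^{\beta+2})$ in case (G), and $\Lambda K=O(L^{3\,\dd+1}/\eps^{3\,\dd+2})$ in case (D).
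\end{proof}

For the proportional rule, we have $\gamma=p$. Theorem~\ref{thm:main} then gives a quasi-polynomial time approximation scheme on every metric.

\subsection{A nearly tight LP relaxation}

Dynamic programs give rise to extended formulations \citep{Martin}. In our setting, this yields a counterpart to Proposition~\ref{prop:gap}.

\begin{corollary}\label{cor:lp}
Under the assumptions and within the time bounds of Theorem~\ref{thm:main}, one can construct an extended formulation of a polyhedron $\mathcal P\subseteq\R^m\times[0,1]^n$, independent of $b$ and $f$, with the following properties. It contains every point $(w,x^S)$ with $|S|\le p$ and $w_i\le\Phi_i(S)$ for all $i$. Moreover, for all $b,f\ge0$,
\[
\OPT\le\max\{b^\top w-f^\top x:(w,x)\in\mathcal P\}\le\OPT/(1-\eps).
\]
\end{corollary}
\begin{proof}
Use accuracy $\eps/5$. Associate with each certificate the point $(\hat w,x^S)$, where $\hat w_i=\sum_{j\in S}\hat\rho_{ij}$. Let $\mathcal Q$ be the convex hull of these points over all decompositions. It does not depend on $b$ or $f$.

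To formulate $\mathcal Q$, unfold the recursion of Theorem~\ref{thm:main}, and give each choice a nonnegative variable. The variables of the initial choices of a decomposition and a root label sum to $1$. At each call for an internal node, the variables of the available choices sum to the variable of the choice that issued the call. A choice that produces a forbidden leaf has variable $0$. Making choices with probabilities proportional to these variables generates a random certificate, and each variable is the probability that its choice occurs. The expectation of $(\hat w,x^S)$ is linear in the variables, and it ranges over $\mathcal Q$.

Let $\mathcal P$ consist of all $(w,x)\in\R^m\times[0,1]^n$ such that $(1-\eps)(w,x)$ lies in $\mathcal Q'=\mathcal Q+(\R_-^m\times\R_+^n)$. Proposition~\ref{prop:valid} gives the upper bound. Suppose that a feasible point $(w,x^S)$ is not in $\mathcal P$. Then some function $b^\top w-f^\top x$ is larger at $(1-\eps)(w,x^S)$ than its maximum over $\mathcal Q'$. Boundedness over $\mathcal Q'$ forces $b,f\ge0$, which contradicts Theorem~\ref{thm:strong}.
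\end{proof}

\section{Lower bounds on the running time}\label{sec:hard}

In this section, we show that the bound of Theorem~\ref{thm:main} for arbitrary metrics cannot be improved substantially. The proof is in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\eps_0>0$ with the following properties. Consider the task of finding $S$ with $P(S)\ge(1-\eps_0)\OPT$ on arbitrary metrics, where $m=p=n$, $u_{ij}=d_{ij}^{-2}$, and all customers have the same $b_i$, $u_{i0}$, and $\gamma_i=\gamma$.
\begin{itemize}
\item[(i)] For every rational $c\in[0,1)$, there is a family of instances with $\gamma=\Theta(n^c)$ on which the task is NP-hard. Under ETH, it cannot be solved on this family in time $2^{O((n/\gamma)^{1-\delta})}$ for any $\delta>0$.
\item[(ii)] Under ETH, the task requires time $n^{\widetilde\Omega(\log n)}$ for the proportional rule $\gamma=n$. Here $\widetilde\Omega$ hides powers of $\log\log n$.
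\end{itemize}
\end{theorem}

\begin{remark}
Some restriction on the utilities is necessary, even for the proportional rule. In Example~\ref{ex}, take $\gamma=n$, replace the utilities $1/4$ by $0$, and put $\psi_j=1-\deg_H(j)$. Then $P(S)$ is within $n^{-2}$ of $|S|$ minus twice the number of edges inside $S$. The maximum of this expression is the independence number of $H$, which is NP-hard to approximate within $n^{1-\delta}$ for any $\delta>0$ \citep{Zuckerman}.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that, for gravity utilities with a fixed decay exponent on an arbitrary metric, the time needed to approximate the net profit is governed by the ratio $p/\gamma$. For the proportional rule, quasi-polynomial time suffices and, under ETH, is necessary. The same construction gives nearly tight LP relaxations, which single-customer inequalities cannot provide in the worst case.

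Two questions remain open. For the proportional rule, the powers of $\log N$ in our upper and lower bounds differ. In addition, our lower bounds use metrics of unbounded dimension, so they do not exclude a polynomial time approximation scheme for the net profit under the proportional rule in the plane.

\appendix

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

We use the Chernoff bound in the following form. If $X$ is a sum of independent random variables with values in $[0,B]$, $\mathbb EX\le Z$, and $0<\zeta\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\,|X-\mathbb EX|\ge\zeta Z\,\bigr]\le2\exp\bigl(-\zeta^2Z/(3B)\bigr).
\end{equation}
The expected number of nonzero entries of $y$ is at most $\sum_{\ell\le n}1/\lceil\ell/M\rceil\le M(1+\ln n)$. By \eqref{eq:chernoff} with $\zeta=B=1$, the vector $y$ fails to be sparse with probability at most $2e^{-M/3}\le2e^{-L}$.

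For \eqref{eq:sandwich}, let $\mu=\max_{\ell>M}q_\ell$, with $\mu=0$ if $n'\le M$, and put $q'_\ell=\min\{q_\ell,\mu\}$. For $\ell\le M$, we always have
\[
\one[\ell\in T_\alpha]\le y_\ell\le\one[\ell\in T_{\alpha+\theta}].
\]
The vector $q-q'$ is nonnegative and supported on these positions, so it satisfies \eqref{eq:sandwich} with certainty. It remains to treat $q'$, and we may assume that $\mu>0$.

Let $Z=q'(T)$. The vector $q'$ is also $K$-decreasing. Each of its first $M$ entries is at least $\mu/K$, so $\mu\le KZ/M$. For $\ell>M$, each of its first $\ell$ entries is at least $q'_\ell/K$, so $\ell q'_\ell\le KZ$. Together, these bounds give
\[
\lceil\ell/M\rceil\,q'_\ell\le2KZ/M\qquad\text{for all }\ell\in T .
\]
Thus each of $q'(T_\alpha)$, $q'^\top y$, and $q'(T_{\alpha+\theta})$ is a sum of independent variables in $[0,2KZ/M]$. Their means are $\alpha Z$, $(\alpha+\theta/2)Z$, and $(\alpha+\theta)Z$. By \eqref{eq:chernoff}, each deviates from its mean by at least $\theta Z/4$ with probability at most $2\exp(-\theta^2M/(96K))\le2e^{-L}$. If none does, then \eqref{eq:sandwich} holds for $q'$. \qed

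\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

We drop the subscript $i$, except in $\gamma_i$, and put $a=\gamma_i\tau$. The monotonicity of $G$ gives $e_j\ge0$. If $\Delta_j=0$, then $e_j=0$. If $\Delta_j>0$, then $t_j\le\tau$: either $t_j=0$, or $j$ and $\gamma_i$ of its predecessors in $O$ all have utility at least $t_j$. Hence
\begin{equation}\label{eq:tj}
\gamma_it_j\le\min\{z_j,a\}\qquad\text{whenever }\Delta_j>0 .
\end{equation}

We first bound the effect of increasing the first argument of $G$. The intervals $(z_j,z_j+\Delta_j)$, $j\in O$, are disjoint, and $g'$ is decreasing. With $a'=(1+3\eta)a$, inequality \eqref{eq:tj} gives
\begin{align*}
\sum_{j\in O}\bigl(G(z_j,\Delta_j)-G(z_j+3\eta\gamma_it_j,\Delta_j)\bigr)
&\le\int_0^\infty\bigl(g'(x)-g'(x+3\eta\min\{x,a\})\bigr)\,dx\\
&=\Bigl(g(a)-\frac{g(a')}{1+3\eta}\Bigr)+\bigl(g(a')-g(a)\bigr)\le3\eta\,g(a).
\end{align*}
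The last step uses $g(a')\le(1+3\eta)g(a)$. This proves the lemma in case (G).

In case (D), replacing $\Delta_j$ by $\Delta'_j$ costs at most a further $g'(z_j)\min\{\Delta_j,\eta t_j\}$. Group the sites $j\in O$ by the node at which $(i,j)$ is split. There are at most $h$ groups, and each is consecutive in the order of the customer. We show that each group costs at most $2\eta g(a)$.

By \eqref{eq:tj} and the inequality $xg'(x)\le g(x)$, a site with $\Delta_j>0$ costs at most
\[
g'(\gamma_it_j)\,\eta t_j\le\eta\,g(\gamma_it_j)/\gamma_i\le\eta\,g(a)/\gamma_i .
\]
So the first $\gamma_i$ sites of a group cost at most $\eta g(a)$ in total.

Suppose that the group has further sites, and let $j_0$ be the first of them. The group is ordered by nonincreasing $v_j$, and $u_j\le v_j\le(1+\eta)u_j$. Hence the utility of every further site is at most $1+\eta$ times the smallest utility among the first $\gamma_i$ sites, and so at most $(1+\eta)t_{j_0}$. By \eqref{eq:top} with $s=(1+\eta)t_{j_0}$, the value of $z$ at the end of the group is at most $z_{j_0}+\eta\gamma_it_{j_0}$. The numbers $\Delta_j$ of the further sites therefore sum to at most $\eta\gamma_it_{j_0}$. If one of them is positive, then $t_{j_0}\le\tau$, and these sites cost at most
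\[
g'(\gamma_it_{j_0})\,\eta\gamma_it_{j_0}\le\eta\,g(a)
\]
in total. Otherwise, they cost nothing. Summing over the groups completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use two known results.
\begin{itemize}
\item[(F1)] There are constants $d_0$ and $\eps_1>0$ such that finding a $(1-\eps_1)$-approximate maximum cut in a graph with $\nu$ vertices and maximum degree at most $d_0$ is NP-hard. Under ETH, it cannot be done in time $2^{O(\nu^{1-\delta})}$ for any $\delta>0$. This follows from the nearly linear PCP of \citet{Dinur} and the linear-size reductions of \citet{PY}; see also \citet{Fotakis}.
\item[(F2)] There is a constant $\eps_2\in(0,1)$ such that, under ETH, the following problem requires time $n^{\widetilde\Omega(\log n)}$ \citep{BKRW}. Given a graph with $n$ vertices and an integer $r\ge2$, distinguish the case in which it has a clique of size $r$ from the case in which every $r$ vertices span at most $(1-\eps_2)\binom r2$ edges.
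\end{itemize}
Put $\eps_0=\min\{\eps_1/(4d_0+4),\ \eps_2^2/128\}$. In both parts, we may assume that the graph is large.

\emph{Part (i).} Let $F$ be a graph as in (F1) without isolated vertices, and put $t=\lceil\nu^{c/(1-c)}\rceil$. Obtain $H$ by replacing each vertex by $t$ nonadjacent copies and each edge by a complete bipartite graph. Set $n=t\nu$ and $\gamma=d_0t$. Then $\gamma=\Theta(n^c)$, $n/\gamma=\nu/d_0$, and $H$ has maximum degree at most $\gamma$.

If $S$ contains a fraction $x_v$ of the copies of $v$, then
\[
\cut_H(S)=t^2\sum_{vv'\in E(F)}\bigl(x_v(1-x_{v'})+x_{v'}(1-x_v)\bigr).
\]
This expression is affine in each $x_v$. Rounding the coordinates one at a time gives a cut of $F$ with at least $\cut_H(S)/t^2$ edges. In particular, the maximum cut value $C^*$ of $H$ is $t^2$ times that of $F$. Since $F$ has at least $\nu/2$ edges, $C^*\ge t^2\nu/4$.

Apply Example~\ref{ex} with $\psi_j=\gamma/4$. By \eqref{eq:ex},
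\[
P(S)\le\tfrac14\gamma n+\tfrac34\cut_H(S)+n^{-2}\quad\text{for all }S,\qquad
\OPT\ge\tfrac14\gamma n+\tfrac34C^*-n^{-2}.
\]
The second inequality uses the larger side of a maximum cut, which has at least $n/2\ge\gamma$ vertices. Since $\gamma n/4\le d_0C^*$, the first gives $\OPT\le(d_0+1)C^*$. If $P(S)\ge(1-\eps_0)\OPT$, it follows that
\[
\cut_H(S)\ge C^*-\tfrac43\bigl(\eps_0(d_0+1)C^*+2n^{-2}\bigr)\ge(1-\eps_1)C^* .
\]
Rounding now gives a $(1-\eps_1)$-approximate maximum cut of $F$. The reduction takes polynomial time and $n/\gamma\le\nu$, so (i) follows from (F1).

\emph{Part (ii).} Let $H$ be the complement of a graph as in (F2), and let $e_H(S)$ be the number of edges of $H$ inside $S$. Apply Example~\ref{ex} with $\gamma=n$ and $\psi_j=(2r-n)/4-\frac34\deg_H(j)$. Since $\cut_H(S)=\sum_{j\in S}\deg_H(j)-2e_H(S)$, the net profit $P(S)$ is within $n^{-2}$ of
\[
\tfrac14\bigl(r^2-(r-|S|)^2\bigr)-\tfrac32e_H(S).
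\]
If the given graph has a clique of size $r$, then $\OPT\ge r^2/4-n^{-2}$.

In the other case, every $r$ vertices span at least $\eps_2\binom r2\ge\eps_2r^2/4$ edges of $H$. If $|S|\ge r-\eps_2r/8$, then shrinking or extending $S$ to $r$ vertices shows that $e_H(S)\ge\eps_2r^2/8$. Otherwise, $(r-|S|)^2\ge\eps_2^2r^2/64$. In either event,
\[
P(S)\le(1-\eps_2^2/64)\,r^2/4+n^{-2}.
\]
For large $n$, this is smaller than $(1-\eps_0)(r^2/4-n^{-2})$. A $(1-\eps_0)$-approximate solution therefore distinguishes the two cases, and (ii) follows from (F2). \qed

\end{document}
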